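# A Short Proof That the Targeted Optimal Surrogate Yields an Efficient Estimator

Claude

*Autonomous unpublished manuscript*

**Summary:** When a clinical outcome is replaced by a prediction built from earlier measurements, one wants to know whether information about the treatment effect has been lost. Price, Gilbert, and van der Laan (2018, Theorem 4) answered this for their targeted estimate of the optimal surrogate: in the original trial, the estimated effect on the surrogate is asymptotically linear and efficient for the clinical effect. We prove this from one two-term identity. The identity gives the bias of the estimator, the convergence of its estimated influence curve, and the efficiency of the limiting curve. The only limit theorem used is the asymptotic equicontinuity of a Donsker class. The published statement leaves implicit the customary requirements that the nuisance estimators be consistent and the estimated weights bounded. We state them, and show by examples that the theorem is false if any one of them is deleted.

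**Keywords:** Asymptotic linearity; Donsker class; Efficient influence curve; Optimal surrogate; Targeted minimum loss based estimation

## 1. Introduction

Clinical outcomes can take years to observe, and so trials collect intermediate responses that might stand in for them. Price, Gilbert, and van der Laan (2018), henceforth PGV, take as the surrogate the conditional mean of the outcome given everything recorded by the intermediate time. They estimate it by super-learning, followed by a targeted minimum loss based estimation (TMLE) update. Their main result, Theorem 4, says that a TMLE of the treatment effect on this fitted surrogate is efficient for the effect on the outcome itself. Their argument recognizes the estimator as a TMLE of the clinical effect and then appeals to general TMLE theory. Our aim is a short proof that includes the part left to that theory.

In Section 2 we define the estimator and list the conditions. In Section 3 we derive the identity and prove asymptotic linearity. This already proves PGV's theorem if, as in their statement, the efficient influence curve is taken as known. In Section 4 we obtain that fact too from the same identity, whatever the model assumes about treatment assignment. Section 5, which is not part of the proof, shows that the implicit conditions cannot be omitted. Section 6 contains closing remarks.

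### 1.1 Connection of the argument to earlier proofs

The ingredients are known. The influence curve goes back to Robins, Rotnitzky, and Zhao (1994) and Hahn (1998), and TMLE to van der Laan and Rubin (2006). Adding the two score equations is PGV's idea. The product form of the bias is the mixed bias property (Rotnitzky, Smucler, and Robins, 2021). The split into a bias term and an empirical process term, and the linear submodel used in Section 4, are standard (Kennedy, 2022).

The closest algebra is that of Chernozhukov, Newey, and Singh (2023), who treat sample-split estimators by writing the error in the estimating function as three terms. Our identity is that decomposition with two terms merged, which a bounded outcome and a logistic fit make useful. Balkus, Testa, and Hejazi (2026) develop TMLE from the same Riesz representer viewpoint. Deducing pathwise differentiability from a second-order remainder or from orthogonality is discussed by Kennedy (2022) and by Chen, Kennedy, and Balakrishnan (2026). Luedtke and Chung (2023) use Hellinger bounds to establish such differentiability.

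What we offer is a more economical proof, rather than a new technique. The usual route (Kennedy, 2016; van der Laan, 2017) needs three separate facts about the parameter: its efficient influence curve, a bound on its remainder, and mean-square continuity of the curve. Here one identity supplies all three. We do not factor the likelihood, compute a tangent space, or differentiate a conditional expectation. We also need no auxiliary TMLE, no preliminary proof that the estimator is consistent, and no separate argument that the intermediate responses leave the efficiency bound unchanged.

## 2. Statistical Formulation of the Surrogate-Based Estimator

The data are $n$ independent copies of $O=(W,A,S,Y)\sim P_0$, with covariates $W$, treatment $A\in\{0,1\}$, intermediate responses $S$, and outcome $Y\in[0,1]$. Write $Pf=\int f\,dP$, $\|f\|_P^2=Pf^2$, and $\|f\|=\|f\|_{P_0}$, and let $P_n$ be the empirical distribution. Estimated functions are held fixed in these integrals. For a distribution $P$, put

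$$g_P(a\mid W)=P(A=a\mid W),\qquad Q_P(W,A)=E_P(Y\mid W,A),$$

$$\theta(P)=E_P\{Q_P(W,1)-Q_P(W,0)\},$$

and write $g_0,Q_0,\theta_0$ for their values at $P_0$. The model $\mathcal M$ consists of all $P$ for which $g_P$ belongs to a given family of positive assignment mechanisms. In a trial with a known design this family is $\{g_0\}$. Treatment is randomized given $W$, so $\theta_0=E(Y_1-Y_0)$, where $S_a,Y_a$ denote potential outcomes.

The optimal surrogate is $\psi_0=E_0(Y\mid W,A,S)$. As a conditional mean, it minimizes squared prediction error. Randomization and iterated expectation give $E\{\psi_0(W,a,S_a)\mid W\}=Q_0(W,a)=E(Y_a\mid W)$, so it is also valid in the sense of Prentice (1989). These two observations are PGV's Theorem 1.

Let $H_g=(2A-1)/g(A\mid W)$, and let $g_n$ estimate $g_0$. To *target* a $(0,1)$-valued fit $m$ of a response $V$ is to set $\operatorname{logit}m_\epsilon=\operatorname{logit}m+\epsilon H_{g_n}$ and to choose $\epsilon$ maximizing

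$$P_n\{V\log m_\epsilon+(1-V)\log(1-m_\epsilon)\}.$$

The derivative in $\epsilon$ is $P_n\{H_{g_n}(V-m_\epsilon)\}$, and it vanishes at the maximizer.

PGV regress $Y$ on $(W,A,S)$ and target the fit, obtaining the estimated surrogate $\psi_n^\#$. They then regress $\psi_n^\#$ on $(W,A)$ and target that fit, obtaining $Q_n$. Hence $P_n\{H_{g_n}(Y-\psi_n^\#)\}=0$ and $P_n\{H_{g_n}(\psi_n^\#-Q_n)\}=0$, and the sum of these equations is

$$P_n\{H_{g_n}(Y-Q_n)\}=0. \tag{1}$$

The estimator is $\theta_n=P_n\{Q_n(W,1)-Q_n(W,0)\}$. Define

$$F(Q,g)=H_g\{Y-Q(W,A)\}+Q(W,1)-Q(W,0),$$

$$D_n=F(Q_n,g_n)-\theta_n,\qquad D_0=F(Q_0,g_0)-\theta_0 .$$

Conditioning on $(W,A)$ gives $PF(Q_P,g_P)=\theta(P)$, so $P_0D_0=0$. In PGV's notation, our $Q_n$, $\theta_n$, $D_n$, and $D_0$ are $\bar Q_n^{\#1}$, $\theta^{TMLE}_{\psi_n^\#}$, $D^{eff}(Q_n^1,g_n)$, and $D^{eff}(Q_0,g_0)$.

The conditions are as follows.

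1. With probability tending to one, $D_n$ belongs to a fixed $P_0$-Donsker class.
2. $\|Q_n-Q_0\|\,\|g_n-g_0\|=o_P(n^{-1/2})$.
3. For some $\delta>0$, $g_0(a\mid W)>\delta$ almost surely for $a=0,1$.
4. (a) $\|Q_n-Q_0\|=o_P(1)$; (b) $\|g_n-g_0\|=o_P(1)$; (c) $\|1/g_n\|_\infty=O_P(1)$.

Conditions 1–3 are PGV's numbered assumptions. Condition 4 is customary in the theory they invoke (see van der Laan, 2017, Section 2). When $g_n=g_0$, parts (b) and (c) are automatic, and part (a) is the requirement that PGV state in parentheses for randomized trials. Section 5 shows that their conclusion can fail without any one part.

## 3. One Identity Gives the Asymptotic Linearity of the Estimator

### 3.1 The identity

Let $P\in\mathcal M$. Summing over the two values of $A$ shows that every bounded function $e(W,A)$ satisfies

$$E_P(H_{g_P}e\mid W)=e(W,1)-e(W,0).$$

Take any $Q$ with values in $[0,1]$ and any $g$ with $H_g$ bounded. Put $e=Q-Q_P$ and $h=H_g-H_{g_P}$. Since $H_g(Y-Q)-H_{g_P}(Y-Q_P)=h(Y-Q)-H_{g_P}e$, we obtain

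$$\Delta\equiv F(Q,g)-F(Q_P,g_P)=h\,(Y-Q)-\{H_{g_P}e-E_P(H_{g_P}e\mid W)\}. \tag{2}$$

The first term has absolute value at most $|h|$, and its conditional mean given $(W,A)$ is $-he$. The term in braces is $H_{g_P}e$ centered given $W$, so it has mean zero and norm at most $\|H_{g_P}e\|_P$. Therefore

$$P\Delta=-P(he),\qquad \|\Delta\|_P\le\|h\|_P+\|H_{g_P}e\|_P. \tag{3}$$

### 3.2 The expansion of the estimator

We use the asymptotic equicontinuity of Donsker classes (van der Vaart and Wellner, 1996, Section 2.1.2) in the following form. Suppose that $f_n$ lies in a fixed $P_0$-Donsker class with probability tending to one, that $f_0\in L^2(P_0)$, and that $\operatorname{Var}_{P_0}(f_n-f_0)=o_P(1)$. Then $(P_n-P_0)(f_n-f_0)=o_P(n^{-1/2})$. Here $f_0$ need not be in the class, since adjoining one square-integrable function preserves the Donsker property.

Let $\Delta_n,e_n,h_n$ be the quantities in (2) for $P=P_0$ and $(Q,g)=(Q_n,g_n)$. Equation (1) says that $\theta_n=P_nF(Q_n,g_n)$. Also, $\Delta_n$ and $D_n-D_0$ differ by a constant. Hence

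$$\theta_n-\theta_0-P_nD_0=P_n\Delta_n=P_0\Delta_n+(P_n-P_0)(D_n-D_0). \tag{4}$$

Because $|h_n|=|g_n-g_0|/(g_ng_0)$, Conditions 3 and 4(c) give $\|h_n\|\le O_P(1)\|g_n-g_0\|$. By (3) and Conditions 2–4,

$$|P_0\Delta_n|\le\|h_n\|\,\|e_n\|=o_P(n^{-1/2}),\qquad \|\Delta_n\|\le\|h_n\|+\|e_n\|/\delta=o_P(1).$$

The first bound disposes of the first term on the right of (4). The second gives $\operatorname{Var}_{P_0}(D_n-D_0)=o_P(1)$, so Condition 1 and equicontinuity dispose of the other term. This proves the following.

**THEOREM 1:** *Under Conditions 1–4,*

$$\theta_n-\theta_0=(P_n-P_0)D_0+o_P(n^{-1/2}).$$

## 4. The Same Identity Shows That the Influence Curve is Efficient

We recall the definitions (van der Vaart, 1998, Section 25.3). A path $P_t$ in $\mathcal M$ with densities $p_t$ has *score* $s$ if $(\sqrt{p_t}-\sqrt{p_0})/t\to s\sqrt{p_0}/2$ in $L^2$. A *gradient* is a mean-zero $D\in L^2(P_0)$ such that $\{\theta(P_t)-\theta_0\}/t\to P_0(Ds)$ along every such path. The *efficient influence curve* is the gradient lying in the closed linear span of the scores. An estimator is *efficient* if it is asymptotically linear with that curve. It is therefore enough to show that $D_0$ is both a score and a gradient.

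Choose versions with $0\le Q_0\le1$ and $g_0\ge\delta$ everywhere, so that $D_0$ is bounded.

### 4.1 The influence curve is a score

For small $|t|$, the formula $dP_t=(1+tD_0)\,dP_0$ defines a path with score $D_0$. It reweights the distribution of $(W,A)$ by

$$1+tE_0(D_0\mid W,A)=1+t\{Q_0(W,1)-Q_0(W,0)-\theta_0\}.$$

This factor does not involve $A$. Thus $g_{P_t}=g_0$, and the path lies in $\mathcal M$.

### 4.2 The influence curve is a gradient

Apply (3) at an arbitrary $P\in\mathcal M$, now with $(Q,g)=(Q_0,g_0)$:

$$\theta(P)-\theta_0-PD_0=P(he),\qquad h=H_{g_0}-H_{g_P},\quad e=Q_0-Q_P. \tag{5}$$

Along a path with score $s$, multiplying the defining limit by $\sqrt{p_t}+\sqrt{p_0}$ gives $(p_t-p_0)/t\to sp_0$ in $L^1$. Since $D_0$ is bounded, $P_tD_0/t\to P_0(D_0s)$. It remains to show that the right side of (5) is $o(t)$. If the design is known, then $h=0$ and we are done.

In general, let $p$ and $p_0$ be densities of $P$ and $P_0$, and put $r=|\sqrt p-\sqrt{p_0}|$ and $d^2=\int r^2$. Then $|p-p_0|\le2r\sqrt p+r^2$. For functions $V\in[0,1]$ and $X$ of $O$, let $u=E_P(V\mid X)-E_0(V\mid X)$, using versions in $[0,1]$. The function $u\{V-E_0(V\mid X)\}$ has mean $\|u\|_P^2$ under $P$ and mean zero under $P_0$. Consequently

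$$\|u\|_P^2\le\int|u|\,|p-p_0|\le2d\,\|u\|_P+d^2,\qquad\text{and so}\qquad\|u\|_P\le3d.$$

This bound applies to $e$. It also applies to $v=|g_P-g_0|$, which is a function of $W$ alone because $A$ is binary. Now

$$|h|=\frac{v}{g_0^2}\cdot\frac{g_0}{g_P}\le\frac{1}{\delta^2}\Big(v+\frac{v^2}{g_P}\Big).$$

Since $|e|\le1$ and $E_P\{1/g_P(A\mid W)\mid W\}=2$,

$$|P(he)|\le\delta^{-2}\big(\|v\|_P\|e\|_P+2\|v\|_P^2\big)\le27d^2/\delta^2 .$$

Along a path with a score, $d=O(t)$, so this is $O(t^2)$. We have proved the second half of the result.

**THEOREM 2:** *Under Condition 3, $D_0$ is the efficient influence curve of $\theta$ at $P_0$ in $\mathcal M$. Hence, under Conditions 1–4, $\theta_n$ is efficient for $E(Y_1-Y_0)$ in the model $\mathcal M$ for the complete observation $(W,A,S,Y)$.*

Theorems 1 and 2 are the two conclusions of PGV's Theorem 4.

## 5. Examples in Which an Implicit Condition Fails

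Let $W$ be uniform on $(0,1)$ and let $A$ and $Y$ be Bernoulli$(1/2)$, all independent. Let $S$ be constant and $Y_0=Y_1=Y$. Then $Q_0=g_0=1/2$, $\theta_0=0$, and $D_0=(2A-1)(2Y-1)$.

Any $(0,1)$-valued pair $(Q_n,g_n)$ satisfying (1) is a possible output of the procedure. Indeed, let the first learner return $Q_n$ and the second reproduce its response. Both log-likelihoods are then strictly concave with derivative zero at $\epsilon=0$, so neither update changes the fit. It suffices to define the pair on events whose probability tends to one.

**Failure of 4(a) alone.** Take $g_n=g_0$ and, for $b\in(0,1)$,

$$Q_n(w,a)=b+(2a-1)P_n\{(2A-1)(Y-b)\}.$$

Equation (1) holds, the product in Condition 2 is zero, and $\theta_n-P_nD_0=(1-2b)P_n(2A-1)$. For $b=1/4$ this difference is not $o_P(n^{-1/2})$.

**Failure of 4(b) alone.** Let $U_a=\sqrt n\,P_n\{I(A=a)(Y-1/2)\}$. By the central limit theorem, the event $\{1<U_0<2,\ 3<U_1<4\}$ has positive limiting probability. On this event take $Q_n=1/2$ and $g_n(a\mid w)=U_a/(U_0+U_1)\ge1/5$. Off it, use the preceding pair with $b=1/2$.

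Then (1) holds, $Q_n$ is consistent, and the product in Condition 2 is always zero. On the event, however, $\theta_n=0$ while $\sqrt nP_nD_0=2(U_1-U_0)>2$.

**Failure of 4(c) alone.** Put $\rho=n^{-3/4}$, $B=AI(W\le\rho)$, and $C=AI(W>\rho)$. Let $g_n(1\mid w)$ equal $n^{-1/4}$ for $w\le\rho$ and $1/2$ otherwise. Take $Q_n=1/2-B/4+c_nC$, with $c_n$ chosen to solve (1):

$$2c_nP_nC=P_nD_0+P_nZ_n,\qquad Z_n=H_{g_n}(Y-1/2+B/4)-D_0.$$

The nonrandom function $Z_n$ vanishes for $W>\rho$ and is uniformly $O(n^{1/4})$, so its variance tends to zero. Its mean is $n^{1/4}\rho/8=n^{-1/2}/8$. Since $2P_nC\to1$ in probability, $c_n=O_P(n^{-1/2})$ and

$$\theta_n=c_n+O_P(\rho)=P_nD_0+n^{-1/2}/8+o_P(n^{-1/2}).$$

The expansion thus fails. Yet both nuisance errors have norm $O_P(n^{-3/8})$, so Conditions 2, 4(a), and 4(b) hold.

Condition 3 is clear in all three examples. For Condition 1, observe that $|D_n|\le7W^{-1/3}$ with probability tending to one, and that for each value of $(A,Y)$, $D_n$ is a step function of $W$ with at most one jump. Such functions form a pointwise measurable VC-subgraph class with a square-integrable envelope. Every class of this kind is Donsker (van der Vaart, 1998, Theorem 19.14 and Lemma 19.15).

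## 6. Discussion

The proof uses identity (2) twice. At the true distribution, with estimated nuisance functions, it gives asymptotic linearity. At a nearby distribution, with the true nuisance functions, it gives efficiency. For a known design the second use is exact: equation (5) reads $\theta(P)=\theta_0+PD_0$, so the treatment effect is the mean of one fixed bounded function throughout the model.

The argument also locates the role of the surrogate. The function $\psi_n^\#$ cancels when the two score equations are added, and it need not converge to $\psi_0$. Any method of producing a $[0,1]$-valued $Q_n$ that meets Conditions 1–4 and solves (1), even up to $o_P(n^{-1/2})$, has the same efficiency. In agreement with PGV's own caution, the theorem therefore says nothing about how the surrogate will perform in a new trial, where $Y$ is unobserved and (1) cannot be enforced.

## References

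Balkus SV, Testa C, and Hejazi NS (2026). A Riesz representer perspective on targeted learning. arXiv:2604.21721.

Chen Y, Kennedy EH, and Balakrishnan S (2026). On the equivalence between Neyman orthogonality and pathwise differentiability. arXiv:2603.15817.

Chernozhukov V, Newey WK, and Singh R (2023). A simple and general debiased machine learning theorem with finite-sample guarantees. *Biometrika* 110, 257–264.

Hahn J (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66, 315–331.

Kennedy EH (2016). Semiparametric theory and empirical processes in causal inference. In *Statistical Causal Inferences and Their Applications in Public Health Research*. Springer. arXiv:1510.04740.

Kennedy EH (2022). Semiparametric doubly robust targeted double machine learning: a review. arXiv:2203.06469.

Luedtke A and Chung I (2023). One-step estimation of differentiable Hilbert-valued parameters. arXiv:2303.16711.

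Prentice R (1989). Surrogate endpoints in clinical trials: definition and operational criteria. *Statistics in Medicine* 8, 431–440.

Price BL, Gilbert PB, and van der Laan MJ (2018). Estimation of the optimal surrogate based on a randomized trial. *Biometrics* 74, 1271–1281.

Robins JM, Rotnitzky A, and Zhao LP (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* 89, 846–866.

Rotnitzky A, Smucler E, and Robins JM (2021). Characterization of parameters with a mixed bias property. *Biometrika* 108, 231–238.

van der Laan MJ (2017). Finite sample inference for targeted learning. arXiv:1708.09502.

van der Laan MJ and Rubin D (2006). Targeted maximum likelihood learning. *International Journal of Biostatistics* 2, Article 11.

van der Vaart AW (1998). *Asymptotic Statistics*. Cambridge University Press, Cambridge.

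van der Vaart AW and Wellner JA (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
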